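# A POWER-OF-TWO LAW FOR THE CONE DIMENSIONS IN MURAMATSU'S CLASS OF SECOND-ORDER CONE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Muramatsu's pivoting framework covers the second-order cone programs in which the first variable of each cone stays out of the equality constraints. This restriction rules out the usual splitting of a large cone into three-dimensional ones. We determine what can be done instead, when any finite number of new variables and cones is allowed and the dual feasible region must be recovered exactly by a linear projection. Within the class, cones of dimension at most $r+1$ can replace a cone of dimension $n+1$ if and only if $n\le 2^{\lceil\log_2 r\rceil}$. This follows from a general criterion. Let $K$ be a convex body with nonsingular, positively curved algebraic boundary, whose polynomial has no real zero outside $K$. For $r\ge3$, cones of dimension at most $r+1$ represent $K$ within the class if and only if $-1$ is a sum of $r-1$ squares in every residue field at infinity of the boundary. We also show that the Euclidean norm of $\mathbb R^n$ is never a minimum sum of Euclidean norms of linear maps into spaces of smaller dimension.

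**Key words:** *second-order cone programming, extended formulation, sum of norms, level of a field*

**Mathematics Subject Classification:** *90C25, 14P10, 11E25*

## 1 Introduction

A pivoting procedure for a class of second-order cone programming (SOCP) problems was given by Muramatsu for one cone [15], and its optimality theory was extended to several cones in [16]. The class contains the minimization of sums of Euclidean norms [21]. Its defining restriction, on which the dictionaries of [16] depend, is that the first variable of each cone is absent from the equality constraints.

In general SOCP, the dimension of the cones does not affect what can be modeled. The *tower of variables* [3] splits every cone into three-dimensional ones. Scheiderer [19], sharpening a theorem of Helton and Nie [10], showed that such cones represent every compact convex semialgebraic body with Nash-smooth, positively curved boundary. However, the tower feeds the first variable of one cone into the next cone, so it leaves the class. The lower bounds on block size in [2, 8, 18] do not tell us whether it has a substitute. They rest on neighborliness and on chains of faces, which do not distinguish one Euclidean ball from another.

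We show that the answer is governed by sums of squares in function fields. Our main theorem treats the smooth bodies of Condition B in Section 2. For each $r\ge3$, it decides whether cones of dimension at most $r+1$ represent such a body within the class. It follows that the modeling power of the class is constant on each of the ranges
$$r\in\{1\},\ \{2\},\ \{3,4\},\ \{5,\dots,8\},\ \{9,\dots,16\},\ \dots$$
and increases strictly from each range to the next. A second theorem shows that for sums of norms without linear terms, it increases with every $r$.

The earlier result closest in spirit is Wood's theorem [20]: a polynomial map from the unit sphere of $\mathbb R^n$ to that of $\mathbb R^r$ is constant if $r\le2^j<n$. It does not apply here, since the additional variables of a formulation need not be polynomial, or even rational, functions of the original ones.

The remainder of this section fixes the class. Section 2 defines the invariant and extracts an algebraic solution from an arbitrary formulation. Section 3 states and proves the main theorem. Section 4 applies it to balls and treats sums of norms, and Section 5 closes with some remarks.

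We write $\|z\|^2=z^Tz$ over any field, and $\mathbb B^n$ for the Euclidean unit ball. The problems of [16] have the form
$$\langle P\rangle\quad\begin{cases}\text{minimize}& c^Tv+\sum_{\mu=1}^p\big((d^\mu)^Tu^\mu+d_0^\mu u_0^\mu\big)\\ \text{subject to}& Av+\sum_{\mu=1}^pR^\mu u^\mu=b,\\ & v\ge0,\quad u_0^\mu\ge\|u^\mu\|\quad(\mu=1,\dots,p),\end{cases}$$
where $u^\mu\in\mathbb R^{r_\mu}$ and $d^\mu_0\ge0$. We call $\max_\mu r_\mu$ the *width* of the instance. The dual problem maximizes $b^Ty$ over
$$S=\{y\mid A^Ty\le c,\ \ \|d^\mu-(R^\mu)^Ty\|\le d_0^\mu\ \ (\mu=1,\dots,p)\}.\tag{1}$$

Let $\mathcal L_r$ be the family of sets $\pi(S)$, where $\pi$ is linear and the instance has width at most $r$. The data are arbitrary real numbers, and $p$ is not restricted. Closely related sets are known in control theory as 2-ellipsotopes [12]. The family $\mathcal L_r$ is closed under finite intersections and under affine images and preimages. The *least width* of a set is the least $r$ for which it belongs to $\mathcal L_r$.

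Every $\pi(S)$ is closed. Indeed, the pairs $(\pi y,(d^\mu-(R^\mu)^Ty)_\mu)$ with $A^Ty\le c$ form a polyhedron, and (1) confines the second component to a compact set. Moreover, $\langle P\rangle$ amounts to minimizing a finite convex function over a polyhedron, so there is no duality gap when $S\ne\emptyset$. In that case a compact convex set $K$ equals $\pi(S)$ if and only if, for every $\beta$, the optimal value of $\langle P\rangle$ with $b=\pi^T\beta$ is $\max_{x\in K}\beta^Tx$.

## 2 Levels and a Generic Solution

Let $K\subset\mathbb R^n$, $n\ge2$, be compact and convex with nonempty interior. We consider the following condition on $K$ and a real polynomial $f$.

**Condition B:**

1. $f$ is irreducible, vanishes on $\partial K$, and is positive outside $K$.
2. For each $a\in\partial K$, we have $\nabla f(a)\ne0$, and $\nabla^2f(a)$ is positive definite on $\nabla f(a)^\perp$.

Under this condition, $\partial K$ is a connected analytic hypersurface consisting of extreme points. For $a\in\partial K$, the function
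$$\ell_a(x)=\nabla f(a)^T(a-x)$$
is positive on $K\setminus\{a\}$. We denote by $F$ the fraction field of $\mathbb R[x]/(f)$.

The *level* $s(\kappa)$ of a field $\kappa$ is the least number of squares whose sum is $-1$. If there is no such sum, then $s(\kappa)=\infty$, and $\kappa$ can be ordered. Thus $r>s(\kappa)$ means that $X_1^2+\dots+X_r^2$ has a nontrivial zero over $\kappa$. We use the following classical facts, for fields containing $\mathbb R$.

- **(F1)** (Pfister; [13, Ch. XI].) A finite level is a power of two. It is at most $2^d$ if the field has transcendence degree at most $d$ over $\mathbb R$. If $s(\kappa)=\infty$ and $g\in\kappa$ is a sum of $k$ but not fewer squares, with $2^j\le k<2^{j+1}$, then $s(\kappa(\sqrt{-g}))=2^j$.
- **(F2)** (Cassels; [13, Ch. IX].) In $\mathbb R(X_1,\dots,X_k)$, the element $1+\sum X_i^2$ is not a sum of $k$ squares, and $\sum X_i^2$ is not a sum of $k-1$ squares.
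- **(F3)** (Springer; [13, Ch. VII].) A quadratic form with a nontrivial zero over an extension of odd degree has one over the ground field.
- **(F4)** ([7, §3.3].) For a valuation ring containing $\mathbb R$, the degree of a finite field extension is the sum, over the extensions of the valuation, of ramification index times residue degree. In particular, if the degree is odd, some residue degree is odd.
- **(F5)** A regular local ring is dominated by a valuation ring of its fraction field with the same residue field. (Compose the discrete valuations along a regular system of parameters.)

We also use an elementary observation. Let $\mathcal V\supset\mathbb R$ be a valuation ring with residue field $\kappa$, and let $z$ be a nonzero vector with $r$ entries in its fraction field. Then
$$r>s(\kappa)\quad\text{if } \|z\|^2=0,\ \text{ or if } \|z\|^2\in\mathbb R\text{ and }z\notin\mathcal V^r.\tag{2}$$
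To see this, divide $z$ by an entry of least value and pass to $\kappa$.

A valuation ring of $F$ is *at infinity* if it contains $\mathbb R$ but not all of $x_1,\dots,x_n$. Its residue field has transcendence degree at most $n-2$. This residue field cannot be ordered. Otherwise the Baer–Krull theorem [7, §2.2] would give an ordering of $F$ in which some $|x_i|$ exceeds every real number. But the real zeros of $f$ are bounded, and by Tarski's transfer principle [4, §5.2] the same bound holds in every real closed extension of $\mathbb R$. We define
$$s(f)=\max\{s(\kappa)\mid\kappa\text{ is the residue field of a valuation ring at infinity}\}.$$
By (F1), $s(f)$ is a power of two, and $s(f)\le2^{n-2}$.

Suppose that the leading form $f_\infty$ of $f$ is irreducible, and let $\Phi$ be the function field of the projective hypersurface $f_\infty=0$. The local ring of the projective closure of $f=0$ along this hypersurface has maximal ideal $(1/x_1)$. It is therefore a discrete valuation ring at infinity, with residue field $\Phi$. Hence
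$$s(f)\ge s(\Phi).\tag{3}$$
Equality holds if the hypersurface $f_\infty=0$ is nonsingular over $\mathbb C$. Indeed, $f_\infty$ has a nontrivial zero over every residue field $\kappa$ at infinity. By (F5), $\Phi$ has a valuation ring whose residue field embeds in $\kappa$, and (2) gives $s(\kappa)\le s(\Phi)$.

We now turn to an arbitrary formulation of $K$.

**Lemma 1** *Assume Condition B and $K=\pi(S)$. There are a nonempty open semialgebraic subset $\Omega$ of $\partial K$, a set $J\subseteq\{1,\dots,p\}$, an affine subspace $H\subseteq\prod_{\mu\in J}\mathbb R^{r_\mu}$ and an affine map $T$ such that, for each $x\in\Omega$, the system*
$$z\in H,\qquad Tz=x,\qquad\|z^\mu\|^2=(d_0^\mu)^2\quad(\mu\in J)\tag{4}$$
*has exactly one real solution. If $c=0$ and all $d^\mu=0$, then $H$ and $T$ are linear.*

*Proof.* Call a constraint of (1) *tight at $x$* if it holds with equality on the whole fiber $S\cap\pi^{-1}(x)$. The tight constraints partition $\partial K$ into finitely many semialgebraic sets. Hence they are the same at all points of some $\Omega$ as in the statement. By averaging, each fiber over $\Omega$ contains a point $y_x$ at which all the other constraints are strict.

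Let $J$ index the tight norm constraints. Let $Y$ be the affine space on which the tight linear constraints hold with equality. Put $L(y)=(d^\mu-(R^\mu)^Ty)_{\mu\in J}$ and $H=L(Y)$.

If $L$ is constant along a direction $h$ of $Y$, then $y_x\pm\epsilon h\in S$ for small $\epsilon$. Since $x$ is an extreme point, $\pi h=0$. Thus $\pi=T\circ L$ on $Y$ for an affine map $T$, and $L(y_x)$ solves (4).

Suppose that $L(y)$, with $y\in Y$, is a different solution. For small $\epsilon>0$, the point $y_x+\epsilon(y-y_x)$ lies in the fiber over $x$. By strict convexity of the squared norm, it satisfies some constraint of $J$ strictly. This contradicts tightness. The last assertion is clear from the construction. $\square$

The next lemma is a form of the classical fact that real fibers can be counted modulo two (see [1]).

**Lemma 2** *Let $\Omega$ be a nonempty open semialgebraic subset of $\partial K$, under Condition B. Suppose that a system of real polynomial equations in $(x,z)$ has exactly one real solution $z$ for each $x\in\Omega$. Then, with $x$ regarded as an element of $F^n$, the system has a solution in an extension of $F$ of odd degree. The same holds with $\mathbb R^n$ and $\mathbb R(x_1,\dots,x_n)$ in place of $\partial K$ and $F$.*

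*Proof.* The set $\Omega$ contains a graph over an open box in $n-1$ of the coordinates. Add algebraically independent infinitesimals to the coordinates of the center of the box. This gives a point $x^*$ of $\Omega$ over a real closed extension of $\mathbb R$, with $\mathbb R(x^*)\cong F$. Let $\tilde F$ be the real closure of $F$ in that extension.

By the transfer principle, the system has exactly one solution $z^*$ over $\tilde F$. Every $F$-embedding of $F(z^*)$ into $\tilde F$ sends $z^*$ to a solution, so there is only one such embedding. The minimal polynomial of a primitive element of $F(z^*)$ therefore has exactly one root in $\tilde F$, and this root is simple. Hence its degree is odd.

For $\mathbb R^n$, use a box in all $n$ coordinates. $\square$

## 3 The Least Width

Our main result is the following.

**Theorem 3** *Assume Condition B.*

1. *If $K\in\mathcal L_r$, then $r>s(f)$.*
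2. *If $r>s(f)$ and $r\ge3$, then $K\in\mathcal L_r$.*

*In particular, if $s(f)\ge2$, the least width of $K$ is exactly $s(f)+1$.*

The first part will follow quickly from Section 2. For the second, we factor the functions $\ell_a$ locally on the boundary, as is usual in the theory of lifts [9, 10, 19]. Lemma 4 expresses the coordinates through maps into the unit sphere of $\mathbb R^r$. Lemma 5 factors one function $\ell_a$ through such maps. Lemma 6 enlarges the family of maps so that it also serves all nearby points.

Fix $r\ge3$ and $a\in\partial K$. Let $\mathcal O\subset F$ be the regular local ring of quotients of polynomials whose denominator does not vanish at $a$, and let $\mathfrak m$ be its maximal ideal. A *unit vector* is a vector $z\in\mathcal O^r$ with $\|z\|^2=1$. Its *slack* is
$$\sigma(z)=1-z(a)^Tz=\tfrac12\|z-z(a)\|^2\in\mathfrak m^2.$$
Multiplying $z$ by a real orthogonal matrix does not change its slack. Let $\mathcal A$ be the real span of the entries of all unit vectors.

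Let $e$ be the first coordinate vector, and put $P_0=ee^T$. To a unit vector $z$ with $z(a)=e$ we attach
$$P=\frac{(z+e)(z+e)^T}{2+2e^Tz},\qquad t=1-e^TPe=\frac{\sigma(z)}2,\qquad U=(I-2P)(I-2P_0).\tag{5}$$
Here $P$ is a symmetric projection of rank one, and $U$ is orthogonal over $\mathcal O$. Direct calculation gives
$$U(a)=I,\qquad Ue=z,\qquad e^TUe=1-2t,\qquad\operatorname{tr}U=r-4t.$$

Thus the entries of unit vectors are exactly the entries of orthogonal matrices over $\mathcal O$. If $V$ and $V'$ are such matrices, so is $VMV'$ for every real orthogonal $M$. These $M$ span all real matrices, so every product $V_{ij}V'_{kl}$ lies in $\mathcal A$. Hence $\mathcal A$ is an $\mathbb R$-algebra.

For $g\in\mathcal O^{r-1}$, the vector $(1-\|g\|^2,2g)/(1+\|g\|^2)$ is a unit vector. Therefore
$$\frac1{1+\|g\|^2}\in\mathcal A,\qquad\frac{g_i}{1+\|g\|^2}\in\mathcal A.\tag{6}$$

Let $G$ be the group of signed permutation matrices, and $G_0$ the subgroup fixing $e$. For any matrix $X$, the mean of $MXM^T$ over $G$ is $(\operatorname{tr}X/r)I$. Its mean over $G_0$ is
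$$X_{11}P_0+\frac{\operatorname{tr}X-X_{11}}{r-1}(I-P_0).\tag{7}$$
Apply this to $X=I-U$. For $V$ orthogonal over $\mathcal O$ and a real unit vector $w$, we obtain
$$\operatorname*{mean}_{M\in G_0}\ \sigma(V^TMUM^TVw)=\frac{2t}{r-1}\Big(1+(r-2)(e^TVw)^2\Big).\tag{8}$$

The proof of the next lemma adapts an argument that goes back to Dress [6]; see also [11].

**Lemma 4** *If $r>s(f)$, then $x_1,\dots,x_n\in\mathcal A$.*

*Proof.* Suppose that $x_j\notin\mathcal A$. By (6), $F$ is the fraction field of $\mathcal A$. A domain is the intersection of its localizations at maximal ideals, so $x_j\notin B=\mathcal A_{\mathfrak n}$ for some maximal ideal $\mathfrak n$.

By (6), $1+\|g\|^2$ is invertible in $\mathcal A$ for every $g\in\mathcal A^{r-1}$. Hence $\kappa=\mathcal A/\mathfrak n$ has level at least $r$. We show that $\kappa$ is a residue field at infinity, which contradicts $r>s(f)$.

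Let $0\ne g\in\mathcal O$. The elements $1/(1+g^2)$ and $g^2/(1+g^2)$ of $\mathcal A$ have sum 1, so one of them is invertible in $B$. Dividing $g/(1+g^2)$ by it shows that $g\in B$ or $1/g\in B$. The same alternative then holds for every element of the group $\Delta=\mathcal O^\times B^\times$.

Consider the ideal $\mathfrak p=\{g\in\mathcal O\mid g\mathcal O\subseteq B\}$ of $\mathcal O$. We claim that
$$\mathcal O\setminus\mathfrak p=\mathcal O\cap\Delta.$$
An element of $\mathfrak p\cap\Delta$ would give $\mathcal O\subseteq B$, which is false. Conversely, let $g\in\mathcal O\setminus\mathfrak p$. We may assume that $g\in\mathfrak m$. Since $\mathcal O$ is generated additively by $\mathcal O^\times$, there is $u\in\mathcal O^\times$ with $ug\notin B$. Then $1/(ug)\in\mathfrak nB$, and
$$g=u^{-1}(1+ug)\big(1+1/(ug)\big)^{-1}\in\Delta.$$
This proves the claim.

It follows that $\mathfrak p$ is prime, that $B\subseteq\mathcal O_{\mathfrak p}$, and that $\mathcal O_{\mathfrak p}^\times\subseteq\Delta$. So the image $\bar B$ of $B$ in the residue field of $\mathcal O_{\mathfrak p}$ is a valuation ring of that field. As a quotient of $B$, it has residue field $\kappa$. It does not contain the class of $x_j$, because $1/x_j\in\mathfrak nB$.

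Apply (F5) to the regular local ring $\mathcal O_{\mathfrak p}$, and take the preimage of $\bar B$ in the resulting valuation ring. This preimage is a valuation ring of $F$ at infinity, with residue field $\kappa$. $\square$

**Lemma 5** *If $x_1,\dots,x_n\in\mathcal A$, there are unit vectors $z_1,\dots,z_k$ and real numbers $\lambda_j>0$ such that $\ell_a=\sum_j\lambda_j\sigma(z_j)$ and every $x_i$ lies in the span of their entries.*

*Proof.* Let $C$ be the convex cone generated by all slacks, and put
$$\mathcal T=\{g\in\mathcal A\mid gC\subseteq C\}.$$
This set contains the nonnegative reals and is closed under sums and products. Call $g\in\mathcal A$ *bounded* if $\gamma\pm g\in\mathcal T$ for some real $\gamma>0$. The bounded elements form a subalgebra, because
$$2(\gamma\gamma'\pm gg')=(\gamma+g)(\gamma'\pm g')+(\gamma-g)(\gamma'\mp g').$$

*Step 1: every element of $\mathcal A$ is bounded.* Let $h_1,\dots,h_r$ be the entries of a unit vector. By (8), each $1+(r-2)h_i^2$ lies in $\mathcal T$. These elements have a constant sum and $r\ge3$, so each $h_i^2$ is bounded.

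For $h=h_i$, put $g=2h/(1+h^2)$ and $g'=(1-h^2)/(1+h^2)$. Then
$$\big((g+1)/2,\ (g-1)/2,\ g'/\sqrt2,\ 0,\dots,0\big)$$
is a unit vector. The squares of its first two entries differ by $g$. Hence $g$ is bounded, and so is $h=g(1+h^2)/2$.

*Step 2: every polynomial positive on $K$ lies in $\mathcal T$.* We use the Krivine–Kadison–Dubois representation theorem [14, §5.4]. It applies to a subsemiring $\mathcal T\supseteq\mathbb R_+$ of a commutative real algebra all of whose elements are bounded in the above sense. It states that $g\in\mathcal T$ whenever $\chi(g)>0$ for every algebra homomorphism $\chi$ to $\mathbb R$ that is nonnegative on $\mathcal T$. For any such $\chi$, the point $(\chi(x_1),\dots,\chi(x_n))$ is a real zero of $f$, and so lies in $K$. The assertion follows.

*Step 3: a decomposition of $\ell=\ell_a$.* Write $f=-\ell+Q$, where the polynomial $Q$ vanishes to second order at $a$. In $F$ we have $\ell=Q+\gamma(\ell^2-\ell Q)$ for every real $\gamma$. For large $\gamma$, the quadratic part of the right-hand side at $a$ is positive definite.

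Choose linear forms $\xi_i$ in $x-a$ whose squares span all quadratic forms, and such that this quadratic part is a combination of all the $\xi_i^2$ with positive coefficients. Then $\ell=\sum g_i\xi_i^2$ in $F$, with polynomials $g_i$ satisfying $g_i(a)>0$. Put $\rho=\sum\xi_i^2$. For every polynomial $\theta$, we have in $F$
$$\ell=\sum_ih_i\xi_i^2,\qquad h_i=g_i+\theta(\ell-\rho g_i).$$
The function $\theta=\eta/(1+\eta\rho)$ would give $h_i=(g_i+\eta\ell)/(1+\eta\rho)$. This is positive on $K$ for large real $\eta$, because $\ell>0$ on $K\setminus\{a\}$. Approximating that function uniformly on $K$ by a polynomial, we obtain polynomials $h_i$ that are positive on $K$.

*Step 4.* The element $2\xi_i^2/(1+\xi_i^2)$ is the slack of the unit vector used in (6), with $g=(\xi_i,0,\dots,0)$. So $\xi_i^2\in C$ by Step 2.

Choose finitely many unit vectors such that $x_1,\dots,x_n$ lie in the span of their entries, and let $\sigma^*$ be the sum of their slacks. Every $h\in\mathcal A\cap\mathfrak m$ lies in the ideal of $\mathcal A$ generated by the entries of $x-a$. To see this, take a polynomial $q$ with $q(a)=1$ such that $qh$ is a polynomial, and write $h=qh-(q-1)h$. Since slacks are sums of squares of such elements, $\sigma^*=\sum h_i'\xi_i^2$ with $h_i'\in\mathcal A$.

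By Step 2, $h_i-\delta\in\mathcal T$ for small $\delta>0$. By Step 1, $\delta-\epsilon h'_i\in\mathcal T$ for small $\epsilon>0$. Therefore
$$\ell-\epsilon\sigma^*=\sum_i(h_i-\epsilon h_i')\xi_i^2\in C,$$
which proves the lemma. $\square$

**Lemma 6** *Under the assumption of Lemma 5, there are a finite-dimensional space $W\subset\mathcal O$ containing $1$, and unit vectors $z^1,\dots,z^p\in W^r$, such that:*

1. *every $x_i$ lies in the span of the entries of the $z^\mu$;*
2. *the slacks $\sigma(z^\mu)$ span $W\cap\mathfrak m^2$;*
3. *$\ell_a=\sum_\mu\lambda_\mu\sigma(z^\mu)$ with all $\lambda_\mu>0$.*

*Proof.* Take $z_1,\dots,z_k$ from Lemma 5, rotated so that $z_j(a)=e$. Define $P_j$, $t_j$ and $U_j$ by (5). Let $E_j$ be the span of the entries of $P_j-P_0$, and put $E=\sum_jE_j$. Since $z_j-e=2(P_j-P_0)e$, every $x_i-a_i$ lies in $E$.

Let $h\in E\cap\mathfrak m^2$. There is a polynomial $q$ with $q(a)=1$ such that $qh$ is a polynomial in $x-a$ without constant or linear terms. So $h=qh-(q-1)h$ is a linear combination of products of at least two elements of $\bigcup_jE_j$. Since $E$ has finite dimension, we can fix an even number $D\ge2$ such that products of at most $D$ factors suffice for every such $h$.

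Let $\Gamma$ be the set of $\alpha\in\mathbb Z_+^k$ whose entries are at most $D$, except that one entry may equal $D+1$. A *word of degree $\alpha$* is a product, in any order, of real orthogonal matrices and of $\alpha_j$ factors $I-2P_j$ for each $j$. Let $Z$ be the set of unit vectors $Ve$, where $V$ is a word with degree in $\Gamma$.

Let $W$ be spanned by the products having $\alpha_j$ factors from $E_j$ for each $j$, where $\alpha\in\Gamma$. The empty product is included. Then $z_1,\dots,z_k\in Z\subset W^r$.

*Step 1: the slacks of $Z$ span $W\cap\mathfrak m^2$.* Let $L$ be their span, so that $L\subseteq W\cap\mathfrak m^2$. It suffices to show that $L$ contains every product $h_1\cdots h_m$ with $m\ge2$, $h_i\in E_{j_i}$ and degree in $\Gamma$. For then $W=\mathbb R+E+L$, and $E\cap\mathfrak m^2\subseteq L$ by the choice of $D$.

The entries of $X=U_j-I=-2(P_j-P_0)(I-2P_0)$ span $E_j$. The matrices $ww'^T$, for real orthonormal pairs $(w,w')$, span the traceless matrices. Moreover,
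$$\operatorname{tr}X=-4t_j,\qquad\operatorname{tr}\big((P_0-I/r)X\big)=(4/r-2)t_j,$$
and $4/r-2\neq0$. Hence $E_j$ is spanned by the elements $w'^TXw$. We may assume that each $h_i$ has this form.

Let $\mathcal X_j$ be the span of the real orthogonal conjugates of $U_j-I$. For $h=w'^TXw$ and any real orthonormal pair $(w_0,w_1)$, some $X'\in\mathcal X_j$ satisfies $X'w_0=hw_1$. To find it, conjugate $X$ so that $h$ is its $(2,1)$ entry. Take the mean of $M_{11}M_{22}\,MXM$ over the diagonal sign matrices $M$. This retains only the $(1,2)$ and $(2,1)$ entries. Finally, conjugate so as to carry the first two coordinate vectors to $w_0$ and $w_1$.

Since $m\ge2$ and $r\ge3$, there are real unit vectors $w_0,w_1,\dots,w_m=w_0$ with consecutive ones orthogonal. Choose $X_i\in\mathcal X_{j_i}$ with $X_iw_{i-1}=h_iw_i$. Then
$$h_1\cdots h_m=w_0^TX_m\cdots X_1w_0.$$
On expansion, $X_m\cdots X_1$ is a linear combination of matrices $V-I$, where $V$ is a word with degree in $\Gamma$ and $V(a)=I$. Each $w_0^T(V-I)w_0=-\sigma(Vw_0)$ lies in $L$. This completes Step 1.

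Now let $C_Z$ be the convex cone generated by the slacks of $Z$, and put
$$N=\{h\in W\mid\gamma\ell_a\pm h\in C_Z\text{ for some }\gamma>0\}.$$
This is a linear space containing $\ell_a$. If a positive combination of elements of $C_Z$ lies in $N$, then each of those elements lies in $N$. In particular, $t_1,\dots,t_k\in N$.

*Step 2: $t^\alpha=\prod_jt_j^{\alpha_j}\in N$ for every nonzero $\alpha\in\Gamma$.* Let $H_\beta$ be the span of the squares $(w'^TVw)^2$, where $w,w'$ are real unit vectors and $V$ is a word of degree at most $\beta$.

For words $V$ and $V'$, put $h=e^TVe$ and $h'=e^TV'e$. By (7),
$$\operatorname*{mean}_{M\in G_0}\ (e^TVMV'e)^2=h^2h'^2+\frac{(1-h^2)(1-h'^2)}{r-1}.$$
Hence $H_\beta H_{\beta'}\subseteq H_{\beta+\beta'}$.

For the single factor $V=I-2P$, where $P=P_j$, the squares in question include
$$(1-2t_j)^2,\qquad4P_{il}^2=4P_{ii}P_{ll},\qquad(P_{ii}-P_{ll})^2\qquad(2\le i<l\le r).$$
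As $t_j=\sum_{i\ge2}P_{ii}$ and $r\ge3$, their span together with 1 contains $t_j^2$, and then $t_j$. Consequently $H_\beta$ contains every monomial $t^{\alpha}$ with $\alpha\le2\beta$.

Take $\beta=(D/2,\dots,D/2)$ and a word $V$ of degree at most $\beta$. The unit vectors in (8), with $U=U_j$, belong to $Z$. So
$$t_j\big(1+(r-2)(e^TVw)^2\big)\in C_Z.$$
As $w$ runs through an orthonormal basis, these elements sum to a multiple of $t_j\in N$. Each of them therefore lies in $N$, and it follows that $t_jH_\beta\subseteq N$. Finally, each $t^\alpha$ with $0\ne\alpha\in\Gamma$ equals $t_jt^{\alpha'}$ for some $j$ and some $\alpha'\le2\beta$.

*Step 3: $\sigma(z)\in N$ for every $z\in Z$.* Moving the constant factors to the right, write $z=V_1\cdots V_mw$. Here $w=z(a)$, and each $V_i$ is a real orthogonal conjugate of some $U_{j_i}$. Conjugate the $V_i$ independently by the elements of $G$. We obtain finitely many members of $Z$, including $z$, and the mean of their slacks is
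$$1-\prod_{i=1}^m(1-4t_{j_i}/r).$$
This lies in $N$ by Step 2. Hence $\sigma(z)\in N$.

To finish, choose a finite subset of $Z$ that contains $z_1,\dots,z_k$ and whose slacks span $W\cap\mathfrak m^2$. Let $\sigma^*$ be the sum of these slacks. By Step 3, $\gamma\ell_a-\sigma^*\in C_Z$ for some $\gamma>0$. Add to the subset the finitely many vectors that occur with positive coefficients in this expression. $\square$

*Proof of Theorem 3.* For the first part, let $K\in\mathcal L_r$. By Lemmas 1 and 2, the system (4) has a solution $z$ in an extension $F'$ of $F$ of odd degree. Take any valuation ring of $F$ at infinity, with residue field $\kappa$. By (F4), it extends to a valuation ring $\mathcal V'$ of $F'$ whose residue field $\kappa'$ has odd degree over $\kappa$.

Some entry of $x=Tz$ lies outside $\mathcal V'$, and $T$ has real coefficients. Hence some entry of some $z^\mu$ lies outside $\mathcal V'$. By (2), $r\ge r_\mu>s(\kappa')$. By (F3), $r>s(\kappa)$. Thus $r>s(f)$.

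For the second part, fix $a\in\partial K$ and apply Lemmas 4–6. For $a'\in\partial K$ near $a$, let $W(a')$ consist of the elements of $W$ that vanish at $a'$ together with their derivatives along $\partial K$. Since $W$ contains all affine functions, $W(a')$ has codimension $n$ in $W$. Also, $W(a)=W\cap\mathfrak m^2$.

The space $W(a')$ contains $\ell_{a'}$ and the functions
$$1-z^\mu(a')^Tz^\mu=\tfrac12\|z^\mu-z^\mu(a')\|^2,$$
all of which depend continuously on $a'$. The latter functions span $W(a')$ when $a'=a$, and therefore also for $a'$ near $a$. By continuity and the third property in Lemma 6, for $a'$ near $a$ we have an identity in $W$:
$$\ell_{a'}=\sum_\mu\lambda_\mu(a')\big(1-z^\mu(a')^Tz^\mu\big),\qquad\lambda_\mu(a')>0.\tag{9}$$

Let $S_a$ be the set of real points $(x,\zeta^1,\dots,\zeta^p)$ with $\|\zeta^\mu\|\le1$ that satisfy all real affine relations holding among the entries of $(x,z^1,\dots,z^p)$ in $F$. Finitely many relations suffice. Hence the projection $K_a$ of $S_a$ to the $x$-space belongs to $\mathcal L_r$.

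The $z^\mu$ have a common denominator that is nonzero at $a$. It is then nonzero on a dense subset of the connected analytic manifold $\partial K$, and $K_a$ contains this subset. As $K_a$ is closed and convex, $K\subseteq K_a$. On the other hand, (9) is one of the affine relations. So $\ell_{a'}\ge0$ on $K_a$ for all $a'$ in a neighborhood of $a$.

Finitely many of these neighborhoods cover $\partial K$. The intersection of the corresponding sets $K_a$ contains $K$ and satisfies every supporting inequality of $K$. It therefore equals $K$, and $K\in\mathcal L_r$. $\square$

## 4 Balls and Sums of Norms

**Corollary 7** *For $n,r,r'\ge1$, we have $\mathbb B^n\in\mathcal L_r$ if and only if $n\le2^{\lceil\log_2r\rceil}$. Moreover, $\mathcal L_r=\mathcal L_{r'}$ if and only if $\lceil\log_2r\rceil=\lceil\log_2r'\rceil$.*

*Proof.* The case $n=1$ is trivial. Let $2^j<n\le2^{j+1}$ and $f=\|x\|^2-1$. By (2), every residue field at infinity has level less than $n$. So $s(f)\le2^j$ by (F1). The function field of $f_\infty=0$ is
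$$\mathbb R(X_1,\dots,X_{n-2})\Big(\sqrt{-(1+X_1^2+\dots+X_{n-2}^2)}\Big),$$
which has level $2^j$ by (F1) and (F2). Thus $s(f)=2^j$ by (3).

By Theorem 3, the least width of $\mathbb B^n$ is $2^j+1$. For $n=2$, the upper bound is trivial. This is the first assertion.

If $\mathbb B^{r'}\in\mathcal L_r$, then every constraint of an instance of width at most $r'$ defines a set in $\mathcal L_r$. Hence $\mathcal L_{r'}\subseteq\mathcal L_r$ if and only if $\mathbb B^{r'}\in\mathcal L_r$, and the second assertion follows. $\square$

The first nontrivial reduction, $\mathbb B^4\in\mathcal L_3$, can be written out. For $w\in\mathbb R^3$, let $[w]$ be the matrix of the cross product with $w$. Map a real $3\times3$ matrix $Y$ to
$$x(Y)=\big((\operatorname{tr}Y-1)/2,\ w\big),\qquad\text{where }[w]=(Y-Y^T)/2.$$
Impose $\|Yg\|\le\|g\|$ for the nine vectors $g=e_i$ and $g=e_i\pm e_j$ $(i<j)$. The rotation $Q$ by an angle $\theta$ about a unit axis $\nu$ is feasible, and it maps to $\beta=(\cos\theta,\nu\sin\theta)$. So the image contains $\mathbb B^4$.

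If $\cos\theta\ge1/2$, the matrix $\Lambda=I-(1-\cos\theta)\nu\nu^T$ is diagonally dominant. It is then a nonnegative combination of the nine matrices $gg^T$. Thus, for every feasible $Y$,
$$2\beta^Tx(Y)+\cos\theta=\operatorname{tr}(\Lambda Q^TY)\le\operatorname{tr}\Lambda=2+\cos\theta,$$
that is, $\beta^Tx(Y)\le1$. Every unit vector of $\mathbb R^4$ has an entry of modulus at least $1/2$. So eight rotated copies of the image intersect in $\mathbb B^4$, using 72 constraints of width 3. By Corollary 7, no number of constraints of width 4 gives $\mathbb B^5$.

Next, let $s_d$ be the largest finite level of a field of transcendence degree at most $d$ over $\mathbb R$. By (F1), $s_d\le2^d$. The question whether this bound is always attained goes back to Pfister (see [17]). It turns out to be a question about $\langle P\rangle$.

**Corollary 8** *For $n\ge3$, the maximum of the least width over all bodies in $\mathbb R^n$ satisfying Condition B is $s_{n-2}+1$. In particular, width $2^{n-2}+1$ suffices for these bodies whatever the degree of $f$. The maximum is 3 for $n=3$ and 5 for $n=4$.*

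*Proof.* We have $s_{n-2}\ge s_1=2$, so Theorem 3 gives the upper bound.

Take a field that attains $s_{n-2}$. Pass to the subfield generated over $\mathbb R$ by a shortest representation of $-1$, and adjoin indeterminates to reach transcendence degree $n-2$. Neither operation changes the level. The result is the function field of a projective hypersurface $g=0$, where $g$ is an irreducible form in $n$ variables. This field cannot be ordered, so $g$ does not change sign [4, Theorem 4.5.1]. We may assume that $g\ge0$.

If $g$ is quadratic, the level is less than $n$, and $\mathbb B^n$ attains the bound. Otherwise put $f=\|x\|^2-1+\epsilon g$. This polynomial is irreducible because its leading form is. It is positive outside $\mathbb B^n$, and for small $\epsilon>0$ its Hessian is positive definite on $\mathbb B^n$. So $K=\{f\le0\}$ satisfies Condition B, and it attains the bound by (3) and Theorem 3.

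Finally, the polynomial $X^4Y^2+X^2Y^4-3X^2Y^2+1$ is a sum of four but not three squares in $\mathbb R(X,Y)$ [5]. Hence $s_2=4$ by (F1). $\square$

Thus a body may need norms of higher dimension than its own. Our last result shows that the reductions of Corollary 7 depend on the linear terms of $\langle P\rangle$.

**Theorem 9** *If $\mathbb B^n=\pi(S)$ for an instance with $c=0$ and all $d^\mu=0$, where $n\ge2$, then the instance has width at least $n$. In particular, if real matrices $A_\mu$ and $B_\mu$ with $r_\mu$ rows satisfy*
$$\|\beta\|=\min_w\sum_{\mu=1}^p\|A_\mu\beta+B_\mu w\|\qquad\text{for all }\beta\in\mathbb R^n,$$
*then $r_\mu\ge n$ for some $\mu$.*

*Proof.* In Lemma 1, $H$ and $T$ are now linear. Some $\mu\in J$ has $d_0^\mu>0$, since otherwise (4) forces $z=0$ and $x=0$. By scaling, the system
$$z\in H,\qquad Tz=x,\qquad\|z^\mu\|^2=(d_0^\mu)^2(x_1^2+\dots+x_n^2)\quad(\mu\in J)$$
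has exactly one real solution for every $x$ in the open cone generated by $\Omega$. By Lemma 2, it has a solution in an extension of $\mathbb R(x_1,\dots,x_n)$ of odd degree.

For the index $\mu$ chosen above, the quadratic form
$$X_1^2+\dots+X_{r_\mu}^2-(x_1^2+\dots+x_n^2)X_0^2$$
then has a nontrivial zero over this extension. By (F3), it has one over $\mathbb R(x_1,\dots,x_n)$. This field can be ordered, so $X_0\ne0$ at that zero. Thus $x_1^2+\dots+x_n^2$ is a sum of $r_\mu$ squares of rational functions, and (F2) gives $r_\mu\ge n$.

The displayed minimization is an instance of $\langle P\rangle$ with constraints $u^\mu-B_\mu w=A_\mu\beta$, where $w$ is a difference of nonnegative variables of zero cost. Its right-hand side is linear in $\beta$, and $0\in S$. By the last paragraph of Section 1, it yields $\pi(S)=\mathbb B^n$. $\square$

## 5 Concluding Remarks

For the class of [16], no fixed cone dimension is enough. A pivoting procedure designed for cones of bounded dimension cannot be extended to the whole class by linear reformulation. It is enough, however, to handle the widths $2^j+1$. For sums of norms without linear terms, no width can be replaced by smaller ones. Once the variables $u_0^\mu$ are admitted into the equality constraints, the tower of variables removes both hierarchies. This measures what the restriction in [16] costs in modeling power.

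Several points are left open. We have not proved the second part of Theorem 3 for $r=2$, where the factor $r-2$ in (8) vanishes. Apart from the example for $\mathbb B^4$, we give no explicit bound on the number of cones. It would be useful to know whether polynomially many suffice in Corollary 7. Finally, our results concern exact formulations only, and do not address the convergence of the pivoting procedure.
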